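# ASYNCHRONOUS MULTISPLITTING RELAXATION FOR SYMMETRIC SEMIDEFINITE LINEAR COMPLEMENTARITY PROBLEMS ON PROCESSORS OF STEADY BUT ARBITRARILY DIFFERENT SPEEDS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Asynchronous nonoverlapping multisplitting relaxation is studied for solvable linear complementarity problems with symmetric positive semidefinite matrices. Each of $\alpha$ processors performs one task at a time, reads a consistent copy of the iterate, and keeps its own speed up to a fixed factor. Linear convergence is proved for a suitably normalized relaxation parameter of order $1/\min\{\log\tau,\log^3\alpha\}$, where $\tau$ is the longest cycle length. The damping can therefore be chosen independently of the delays, the load imbalance and the smallest eigenvalue. For definite matrices the rate is governed by a weighted mean of the cycle lengths. The order $1/\log\tau$ is optimal, and a factor $\log\alpha$ is unavoidable, even with five nonzero entries per row. If either steady speeds or consistent reading is given up, the parameter must decrease like a power of $\tau$.

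*Key words:* Linear complementarity problem, Matrix multisplitting, Asynchronous iteration, Load imbalance, Convergence rate.

## 1. Introduction

For $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem LCP$(M,q)$ asks for a vector $z$ with
$$z\ge0,\qquad Mz+q\ge0,\qquad z^T(Mz+q)=0 .$$
We assume that $M\ne0$ is symmetric positive semidefinite and that the solution set $Z^*$ is nonempty. Then $Z^*$ is the set of minimizers of $f(z)=\frac12z^TMz+q^Tz$ over $z\ge0$.

When subproblems have unequal sizes, a synchronous method advances at the pace of its slowest processor. This led Bai and Huang [3] to asynchronous multisplitting methods, in which every processor repeatedly copies the iterate from a host, solves its subproblem and returns the result. They proved convergence for $H_+$-matrices. The synchronous theory [2, 13] also covers symmetric definite matrices, but under arbitrary delays point relaxation needs the $H$-matrix condition (Chazan and Miranker [7]).

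Outside that class, the deterministic results known to us pay heavily for imbalance. The step sizes of Bertsekas and Tsitsiklis [4], Tseng [17], and Sun, Hannah and Yin [16] are inversely proportional to a delay bound. Ubl and Hale [18] replace this bound by the delays between neighbours. The adaptive rule of [20] keeps the sum of the step sizes over each delay interval bounded. In each case, a fast processor coupled to a slow one must shorten its steps in proportion to its speed.

The closest analysis is that of Cheung and Cole [8]. They lose only a logarithm for cyclic coordinate descent, but their worst-case asynchronous step size decreases polynomially with both the speed ratio and the delay. The randomized theories [1, 6] assume that all unknowns are updated equally often. Delay-independent guarantees such as [14, 19] concern workers that may update any unknown, so that no part of the problem belongs to a slow worker.

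We show that fast processors need not shorten their steps in this way. We use a feature of the model in [3], namely that a processor reads one whole iterate, and we assume that each processor works steadily on its own time scale. The results are as follows.

- A normalized parameter of order $1/\min\{\log\tau,\log^3\alpha\}$ gives linear convergence, whatever the ratios of the speeds (Theorem 1).
- The factor $\log\tau$ is sharp, and $\log^3\alpha$ cannot be lowered below $\log\alpha$ (Theorem 2).
- Both steadiness and consistent reading are needed (Theorem 3). This explains why the more permissive models of [4, 8, 16–18] admit no such bound.

For a plate obstacle problem, the running time is consequently that of a perfectly balanced machine, up to a polylogarithmic factor (Section 6).

The proof bounds the total oscillation of the residual, with every block observed on its own time scale. Several ingredients are borrowed. Testing a monotone map against time shifts is the idea of Zames and Falb [21], and the resulting half-derivative estimate has a counterpart for parabolic equations [11]. Dyadic chaining goes back to Rademacher and Menshov and is also used in [8]. Lemma 3 adapts the breadth-first layering of chordal graphs [5]. The lower bounds use triangular truncation, as in Oswald's study of SOR [15], and rotation by many projections, as in [12].

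## 2. Establishment of the Method

Partition $z=(z_1,\dots,z_\alpha)$ into blocks, one for each processor. At step $p=0,1,\dots$, the processors in a possibly empty set $J(p)$ write their results. Processor $i\in J(p)$ has worked from the iterate $z^{s_i(p)}$, where $0\le s_i(p)\le p$. Put $w^p=Mz^p+q$.

**Method 2.1.** *Choose $z^0\ge0$. If $i\notin J(p)$, set $z_i^{p+1}=z_i^p$. If $i\in J(p)$, put $s=s_i(p)$ and let $z_i^{p+1}$ be the solution $x$ of*
$$x\ge0,\qquad y:=B_{i,p}(x-z_i^s)+w_i^s\ge0,\qquad x^Ty=0. \tag{1}$$

This is Method 2.1 of [3] with $\beta=1$, block diagonal splitting matrices and zero–one weights. Our conditions are the following.

**(A1)** *One task at a time.* If $p'<p$ and $i\in J(p')\cap J(p)$, then $s_i(p)>p'$. In particular, $z_i^{s_i(p)}=z_i^p$.

**(A2)** *Steady speeds.* There are positive integers $\tau_1,\dots,\tau_\alpha$ and $\Lambda$ such that processor $i$ writes at least once and at most $\Lambda$ times in any $\tau_i$ consecutive steps.

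**(A3)** *Relaxed splittings.* There are symmetric positive definite matrices $D_i$ and numbers $\omega>0$, $\Gamma\ge1$ such that
$$x^TB_{i,p}x\ge\omega^{-1}x^TD_ix\quad\text{for all }x,\qquad \|D_i^{-1/2}B_{i,p}D_i^{-1/2}\|_2\le\Gamma/\omega .$$

By (A3), problem (1) has a unique solution. No relation between the cycle lengths $\tau_i$ is assumed. We write
$$\tau=\max_i\tau_i,\qquad D=\operatorname{diag}(D_i),\qquad \lambda=\lambda_{\max}(D^{-1}M),\qquad \|x\|_T^2=\sum_i\tau_i\,x_i^TD_ix_i .$$

The basic choice is $B_{i,p}=D_i/\omega$, with $\Gamma=1$. Its synchronous version converges for $\omega<2/\lambda$. The AOR splittings of [3] are also included. If $M$ has a positive diagonal and $L_i$ is the strictly lower triangular part of $M_{ii}$, take $B_{i,p}=(\operatorname{diag}M_{ii}+\gamma L_i)/\omega$ with $0\le\gamma<2$, and let $D_i$ be the symmetric part of $\omega B_{i,p}$.

Idle steps allow $p$ to measure physical time. Suppose that every task of processor $i$ takes between $T_i$ and $\vartheta T_i$ seconds. Cut time into slots of length $T_{\min}=\min_i T_i$, and give each slot $\alpha$ steps, padding with idle ones. Then (A2) holds with $\tau_i=\alpha(\lceil\vartheta T_i/T_{\min}\rceil+1)$ and some $\Lambda\le\vartheta+4$.

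Below, $\log$ has base 2, the letters $c,C$ denote positive absolute constants, and $a\lesssim b$ means $a\le Cb$. We put
$$L=\min\{\log(2\tau),\ \log^3(2\alpha\Lambda)\}. \tag{2}$$

## 3. Preliminaries

This section concerns arbitrary paths and does not use the iteration. Let $|\cdot|$ be the Euclidean norm. Let $f$ be any convex function with $\lambda$-Lipschitz gradient, so that
$$\frac1{2\lambda}|\nabla f(y)-\nabla f(x)|^2\le f(y)-f(x)-\langle\nabla f(x),y-x\rangle\le\frac\lambda2|y-x|^2. \tag{3}$$
Let $h_i$ be a closed proper convex function of the $i$-th block.

Assume that $\tau_i=2^{m_i}$ with $m_i\ge1$, and put $\ell=\max_i m_i$. Time runs cyclically through $\mathbb Z_N=\{0,\dots,N-1\}$, where $N=2^{\ell+2}$. The *dyadic intervals* are the sets $\{a2^m,\dots,(a+1)2^m-1\}$ with $0\le m\le\ell$. They form a rooted forest under inclusion. The union of a dyadic interval $Q$ and its two neighbours of equal length is denoted by $3Q$. The dyadic intervals of length $\tau_i$ are the *cells* of processor $i$.

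Consider sequences $z^p$ and $\eta_i^p\in\partial h_i(z_i^p)$ for $p\in\mathbb Z_N$, and put
$$w^p=\nabla f(z^p),\qquad g^p=w^p+\eta^p .$$
A *write* $e$ of processor $i$, located at $p$, is a change $d_e=z_i^{p+1}-z_i^p\ne0$. We assume that writes are located only at even $p$, and that every cell of $i$ contains at most $\Lambda$ writes of $i$. In particular, $z$ does not change between the last point of a cell and the first point of the next.

For a cell $I$ of $i$, let $o_i(I)=\max_{p,r\in I}|w_i^p-w_i^r|$. Define
$$X=\sum_i\sum_I o_i(I)^2,\qquad G=\sum_i\sum_I\max_{p\in I}|g_i^p|^2,\qquad S=\sum_e|d_e|^2,$$
where $I$ runs over the cells of $i$. Let $G_i$ and $S_i$ be the contributions of processor $i$. Our aim is to bound $X$ in terms of $G$ and $S$.

Put $\Delta_mz^p=z^{p+2^m}-z^p$. An interval of at most $\tau_j$ steps contains at most $2\Lambda$ writes of $j$. Hence
$$\sum_p|\Delta_mz_j^p|^2\le2\Lambda\,2^mS_j\qquad(m\le m_j). \tag{4}$$

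**Lemma 1.** *For $0\le m<\ell$, let*
$$\psi_m(p)=2^{-m}\sum_{j:\,m_j\le m}\langle\Delta_mg_j^p,\Delta_mz_j^p\rangle .$$
*Then $\sum_{m,p}\psi_m(p)\lesssim\sqrt{\Lambda GS}$.*

*Proof.* Block $j$ contributes $\sum_p\langle g_j^p,(\mathcal Az_j)^p\rangle$, where $\mathcal A=\sum_{m_j\le m<\ell}2^{-m}\Delta_m^*\Delta_m$. At frequency $\theta$, the symbol of $\Delta_{m_j}$ has modulus $u=2|\sin(\tau_j\theta/2)|$. The symbol of $\mathcal A$ is
$$\sum_{m_j\le m<\ell}2^{2-m}\sin^2(2^m\theta/2)\le\frac1{\tau_j}\sum_{a\ge0}\min\{2^au^2,2^{2-a}\}\le\frac{6u}{\tau_j}.$$
By Parseval's identity and (4), $\sum_p|(\mathcal Az_j)^p|^2\lesssim\Lambda S_j/\tau_j$. Also $\sum_p|g_j^p|^2\le\tau_jG_j$. Apply the Cauchy–Schwarz inequality in $p$ and then in $j$. ∎

Let $V_j(p)$ be the sum of $|d_e|$ over the writes of $j$ in its cell containing $p$. Define
$$\gamma(p)^2=\sum_j\frac{|g_j^p|^2}{\tau_j},\qquad v(p)^2=\sum_j\frac{V_j(p)^2}{\tau_j},\qquad a_Q=\frac1{|Q|}\Big(\sum_{3Q}\gamma\Big)\Big(\sum_{3Q}v\Big).$$
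Then $\sum_p\gamma(p)^2\le G$ and $\sum_pv(p)^2\le\Lambda S$.

If $p,r\in3Q$ and $\tau_j\le|Q|$, then $|z_j^p-z_j^r|\le\tau_j^{-1}\sum_{3Q}V_j$. The Cauchy–Schwarz and Minkowski inequalities therefore give, for every time $x$,
$$\sum_{j:\,\tau_j\le|Q|}|g_j^x|\,|z_j^p-z_j^r|\le\gamma(x)\sum_{3Q}v. \tag{5}$$

For a write $e$ of $j$, let $\hat o_e$ be the sum of $o_j$ over the cell of $e$ and its two neighbours. Put $c_e=\lambda\hat o_e|d_e|+\lambda^2\Lambda|d_e|^2$. Then
$$\sum_ec_e\lesssim\lambda\sqrt{\Lambda SX}+\lambda^2\Lambda S. \tag{6}$$

Suppose that $p<r$ lie in a common dyadic interval, and let $Q(p,r)$ be the smallest such interval. Let $\pi(p,r)$ be the path from $\{p\}$ to $\{r\}$ in the forest. It consists of the dyadic subintervals of $Q(p,r)$ that contain $p$ or $r$. Let $\mathcal E(p,r)$ consist of the writes located in $[p,r)$ at distance less than $\tau_j$ from $p$ or $r$, where $j$ is the writer.

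**Lemma 2.** *For such $p$ and $r$,*
$$|w^p-w^r|^2\lesssim\lambda\sum_{Q\in\pi(p,r)}a_Q+\sum_{e\in\mathcal E(p,r)}c_e .$$

*Proof.* Let $s$ minimize $\gamma$ on $[p,r]$. It suffices to bound $\rho=|w^t-w^s|$ for $t\in\{p,r\}$.

Put $m_*=\lceil\log(r-p+1)\rceil$ and $P_m=\{x\in[p,r]:|x-t|<2^m\}$. Starting from $s_{m_*}=s$, choose a minimizer $s_{m-1}$ of $\gamma$ on $P_{m-1}$, keeping $s_{m-1}=s_m$ whenever $s_m\in P_{m-1}$. These points move monotonically to $s_0=t$.

Let $Q_m\in\pi(p,r)$ be the dyadic interval of length $2^m$ containing $t$. For $1\le m\le m_*$ we have $P_m\subset3Q_m$ and $|P_{m-1}|=2^{m-1}$. Thus
$$\gamma(s)\le\gamma(s_{m-1})\le2^{1-m}\sum_{3Q_m}\gamma. \tag{7}$$
With $\delta^m=z^{s_{m-1}}-z^{s_m}$, inequality (3) and convexity give
$$\frac{\rho^2}{2\lambda}\le\sum_j\sum_{m=1}^{m_*}\langle w_j^{s_{m-1}}-w_j^s,\delta_j^m\rangle. \tag{8}$$

Consider first the terms with $m\ge m_j$. If there are any, the subgradient inequality gives
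$$\sum_{m=m_j}^{m_*}\langle\eta_j^{s_{m-1}}-\eta_j^s,\delta_j^m\rangle\ge h_j(z_j^{s'})-h_j(z_j^s)-\langle\eta_j^s,z_j^{s'}-z_j^s\rangle\ge0,$$
where $s'=s_{m_j-1}$. Their sum therefore does not decrease when $w_j$ is replaced by $g_j$. By (5) and (7), these terms contribute at most $4\sum_ma_{Q_m}$ in total.

The terms with $m<m_j$ involve at most $2\Lambda$ writes of $j$, all in $\mathcal E(p,r)$. By monotonicity of the points $s_m$, each write is crossed only once. If $e$ contributes to $\delta_j^m$, then $|w_j^{s_{m-1}}-w_j^t|\le\hat o_e$. Adding and subtracting $w_j^t$ shows that these terms contribute at most
$$\sum_{e\in\mathcal E(p,r)}\hat o_e|d_e|+\rho\Big(2\Lambda\sum_{e\in\mathcal E(p,r)}|d_e|^2\Big)^{1/2}.$$
Insert both bounds in (8) and absorb $\rho$ by Young's inequality. ∎

**Lemma 3.** *Let $\mathcal F$ be a finite family of nonempty connected sets in a rooted forest. Suppose that each member meets at most $\kappa$ members, itself included. Then $\mathcal F$ can be partitioned into clusters with the following properties:*

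*(a) each cluster has at most $\kappa^2$ members, all contained in a connected subset of $\bigcup\mathcal F$, called its hull;*

*(b) each node lies in at most two hulls;*

*(c) a member whose nodes are totally ordered by ancestry meets at most three hulls.*

*Proof.* Treat each component of $\bigcup\mathcal F$ as a rooted tree, and choose a member $R_0$ containing its root. The *generation* of a member is its distance from $R_0$ in the intersection graph. Let $U_b$ be the union of the members of generation at most $b$, with $U_b=\emptyset$ for $b<0$. Each $U_b$ is closed under taking ancestors.

A member of generation $b$ is disjoint from $U_{b-2}$. Its *anchor* is the highest ancestor of its nodes outside $U_{b-2}$, where a node counts as its own ancestor. A cluster consists of the members with the same generation $b$ and the same anchor $A$. Its hull is the part of $U_b$ at or below $A$.

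For $b\ge1$, each member of this cluster meets a member $R'$ of generation $b-1$ at or below $A$. Either $R'=R_0$ or $R'$ meets $U_{b-2}$, and in both cases $A\in R'$. At most $\kappa$ members contain $A$, which proves (a).

Hulls of generation $b$ lie in $U_b\setminus U_{b-2}$ and have pairwise incomparable anchors. This proves (b). A totally ordered member of generation $b$ meets at most one hull in each of the generations $b-1$, $b$, $b+1$, and no others. This proves (c). ∎

**Lemma 4.** *With $L$ given by (2),*
$$X\lesssim L\lambda\sqrt{\Lambda GS}+L^2\lambda^2\Lambda S. \tag{9}$$

*Proof.* Fix an integer $k\ge1$. For every cell $I$ of every processor $i$, choose $p_I,r_I\in I$ attaining $o_i(I)$. Call $I$ *exposed* if it contains a write of a processor $j$ with $m_j\ge m_i+k$. Let $A_mw_i(p)$ be the mean of $w_i$ over the dyadic interval of length $2^m$ containing $p$, and put $m_i'=\max\{m_i-k,0\}$.

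We set aside certain pairs of times, called *requests* of processor $i$.

- An exposed cell gives the request $\{p_I,r_I\}$.
- An unexposed cell gives a request $\{p,p'\}$ for each $p\in\{p_I,r_I\}$. Here $p'$ lies in the same dyadic interval of length $2^{m_i'}$ as $p$, and is chosen so that $|w_i^p-A_{m_i'}w_i(p)|\le|w_i^p-w_i^{p'}|$.

Pairs of equal times are discarded. Let $X_{\rm req}$ be the sum of $|w_i^p-w_i^r|^2$ over all $i$ and all requests $\{p,r\}$ of $i$.

The *stem* of a write of $j$ consists of the dyadic intervals of length at most $2^{-k}\tau_j$ containing its location. Let $\mathcal F$ consist of the nonempty stems and the paths $\pi(p,r)$ of the requests. Put $\mathcal S=\bigcup\mathcal F$.

*Step 1: reduction to the requests.* Call $(m,p)$ *bad* if $[p,p+2^m)$ contains a write of some $j$ with $m_j\ge m+2k$, and *good* otherwise. By (3), $\lambda^{-1}|\Delta_mw^p|^2\le\langle\Delta_mw^p,\Delta_mz^p\rangle$. Use monotonicity of $\partial h_j$ for $m_j\le m$ and Young's inequality for the other blocks. For good pairs this gives
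$$\frac{2^{-m}}{2\lambda}|\Delta_mw^p|^2\le\psi_m(p)+\frac\lambda2\,2^{-m}\sum_{j:\,m<m_j<m+2k}|\Delta_mz_j^p|^2 .$$

For a bad pair, both $p$ and $p+2^m$ lie in $3Q$ for some $Q\in\mathcal S$ of length $2^m$. Hence (5) gives $\sum_{\rm bad}|\psi_m(p)|\le2\sum_{Q\in\mathcal S}a_Q$. By Lemma 1 and (4),
$$Y:=\sum_{\rm good}2^{-m}|\Delta_mw^p|^2\lesssim\lambda\sqrt{\Lambda GS}+\lambda\sum_{Q\in\mathcal S}a_Q+k\lambda^2\Lambda S .$$

Let $I$ be an unexposed cell of $i$, let $p\in I$, and let $m_i'\le m<m_i$. Then
$$|A_{m+1}w_i(p)-A_mw_i(p)|^2\le2^{-m}\sum_{x:\ x,\,x+2^m\in I}|\Delta_mw_i^x|^2,$$
and every pair $(m,x)$ in this sum is good. Moreover, $A_{m_i}w_i(p_I)=A_{m_i}w_i(r_I)$. Telescoping over at most $k$ scales gives $X\lesssim kY+X_{\rm req}$. Thus
$$X\lesssim k\lambda\sqrt{\Lambda GS}+k^2\lambda^2\Lambda S+k\lambda\sum_{Q\in\mathcal S}a_Q+X_{\rm req}. \tag{10}$$

For $k=\ell+1$ the family $\mathcal F$ is empty, and (9) follows with $\log(2\tau)$ in place of $L$. For the rest of the proof, take
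$$\kappa=6\alpha\Lambda,\qquad k=\lceil2\log\kappa\rceil .$$

*Step 2: a packing bound for $\mathcal S$.* Assign each stem, and each request from an unexposed cell, to its own processor and cell. Assign a request from an exposed cell to the processor and cell of a write that exposes it. A cell of $j$ receives at most $2+\Lambda+\alpha\Lambda\le\kappa$ members. Their nodes lie in that cell and have length at most $2^{-k}\tau_j$. Each member has at most two nodes of any one length.

Fix a dyadic interval $Q_0$. The number of intervals of $\mathcal S$ of length $2^m$ inside $Q_0$ is at most
$$\min\Big\{2^{-m}|Q_0|,\ \ 2\kappa\sum_{j:\,m_j\ge m+k}\big(1+|Q_0|/\tau_j\big)\Big\}.$$
Consequently
$$\sum_{Q\in\mathcal S,\ Q\subset Q_0}|Q|\le\sum_{2^m\le|Q_0|}\min\{|Q_0|,2\alpha\kappa2^m\}+4\alpha\kappa2^{-k}|Q_0|\lesssim k|Q_0|. \tag{11}$$

Let $\gamma^*(p)$ be the largest mean of $\gamma$ over a cyclic interval containing $p$, and define $v^*$ likewise. The Hardy–Littlewood maximal theorem gives $\sum(\gamma^*)^2\lesssim G$ and $\sum(v^*)^2\lesssim\Lambda S$. Also $a_Q\le9|Q|\min_Q(\gamma^*v^*)$.

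For $t>0$, apply (11) to the maximal dyadic intervals contained in $\{\gamma^*v^*>t\}$. Integration over $t$ yields
$$\sum_{Q\in\mathcal S}a_Q\lesssim k\sum_p\gamma^*(p)v^*(p)\lesssim k\sqrt{\Lambda GS}. \tag{12}$$

*Step 3: chaining within clusters.* Every node of a member $R\in\mathcal F$ contains one of at most two fixed times. A request or write of $j$ whose member meets $R$ must therefore come from one of at most two cells of $j$. So $R$ meets at most $2\alpha(\Lambda+2)\le\kappa$ members, and Lemma 3 applies.

List the endpoints of the requests in one cluster as $p_0<p_1<\cdots$. There are at most $2\kappa^2$ of them. The *links of level $b$* are the pairs $(p_{a2^b},p_{(a+1)2^b})$. There are $O(k)$ levels, and each request is a concatenation of $O(k)$ links.

For a fixed $i$, a link is used by at most two requests of $i$, since they must come from the same cell. Summing over the blocks, we see that the cluster contributes at most
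$$Ck\sum_{\text{links }(p,r)}|w^p-w^r|^2$$
to $X_{\rm req}$. We apply Lemma 2 to each link and count how often each term occurs.

The path of a link lies in the hull. At one level, a node $Q$ lies on at most three such paths, because the link must cross an end or the midpoint of $Q$. By Lemma 3(b), each $a_Q$ with $Q\in\mathcal S$ occurs $O(k)$ times altogether.

A write $e$ of $j$ occurs at most once per level in each cluster. If $e\in\mathcal E(p,r)$, then $Q(p,r)$ contains its location, and there are three possibilities.

- If $|Q(p,r)|\le2^{-k}\tau_j$, the hull meets the stem of $e$.
- If $2^{-k}\tau_j<|Q(p,r)|\le\tau_j$, the hull contains one of at most $k$ intervals determined by $e$.
- If $|Q(p,r)|>\tau_j$, the hull contains the cell of $e$ or one of its two neighbours.

By Lemma 3(b) and (c), the write occurs in at most $3+2(k+3)$ clusters. Hence $c_e$ occurs $O(k^2)$ times altogether. Using (6) and (12), we obtain
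$$X_{\rm req}\lesssim k^2\lambda\sum_{Q\in\mathcal S}a_Q+k^3\sum_ec_e\lesssim k^3\big(\lambda\sqrt{\Lambda GS}+\lambda\sqrt{\Lambda SX}+\lambda^2\Lambda S\big).$$
Insert this and (12) in (10), and absorb $\sqrt X$ by Young's inequality. This gives (9) with $k^3\lesssim\log^3(2\alpha\Lambda)$ in place of $L$. ∎

## 4. Convergence Theory

We return to Method 2.1 and put $\phi(z)=f(z)-\min_{x\ge0}f(x)$.

**Theorem 1.** *There is an absolute constant $c_0>0$ with the following property. Let $M\neq0$ be symmetric positive semidefinite, let LCP$(M,q)$ be solvable, and let (A1)–(A3) hold with*
$$0<\omega\le\frac{c_0}{\lambda\,\Gamma\,\Lambda^{3/2}\,\min\{\log(2\tau),\ \log^3(2\alpha\Lambda)\}}. \tag{13}$$
*Then, for every $z^0\ge0$, Method 2.1 converges $R$-linearly to a solution.*

*More precisely, put $\Phi=\phi(z^0)+\omega(w^0)^TD^{-1}w^0$. There is a finite $\Theta$ such that*
$$\operatorname{dist}_T(z,Z^*)^2\le2\Theta\,\phi(z)\qquad\text{whenever }z\ge0,\ \phi(z)\le65\Phi, \tag{14}$$
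*and for every such $\Theta$,*
$$\phi(z^p)\le C\Phi\exp\Big(-\frac{c\,p}{\tau+\Gamma^2\Theta/\omega}\Big). \tag{15}$$
*If $M$ is positive definite, one may omit $\tau$ in (15) and take*
$$\Theta=\max_{x\ne0}\frac{\sum_i\tau_i\,x_i^TD_ix_i}{x^TMx}. \tag{16}$$

*Proof.* Fix $z^*\in Z^*$ and put $w^*=Mz^*+q$. Then
$$\phi(z)=\tfrac12(z-z^*)^TM(z-z^*)+(w^*)^Tz,$$
and both terms are nonnegative for $z\ge0$. Thus $Z^*=\{z\ge0:M(z-z^*)=0,\ (w^*)^Tz=0\}$. By Hoffman's theorem [10], the distance to a nonempty polyhedron is at most a constant times the violation of its constraints. Here it is at most a problem-dependent multiple of $\sqrt\phi+\phi$, which proves (14).

For definite $M$, the same identity shows that (16) is admissible. This value satisfies $\Theta\ge\tau/\lambda$, so $\tau\le\Theta/\omega$ when $\omega\lambda\le1$.

*Normalization.* Change variables by $D^{1/2}$, so that $D$ becomes the identity. Let $h_i$ be the indicator function of the transformed orthant. Insert an idle step after each step, and round each $2\tau_i$ up to a power of two. This changes $p$, $\tau_i$, $\Lambda$, $L$ and $\Theta$ by bounded factors. Writes now occur only at even steps, and each cell of $i$ contains between one and $\Lambda$ writes of $i$, counting those with zero increment.

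Set $\eta^0=0$. After a write of $i$ at step $p$, with increment $d_i^p$, set
$$\eta_i^{p+1}=-B_{i,p}d_i^p-w_i^{s_i(p)},$$
and keep this value until its next write. By (1), $\eta_i^p\in\partial h_i(z_i^p)$ for all $p$.

Cut time into windows $t=0,1,\dots$ of length $W=2\tau$. Let $X_t,G_t,S_t$ be the quantities of Section 3 for window $t$. A window followed by its mirror image is a cyclic path as in that section, with all three quantities doubled. Hence (9) holds for $X_t,G_t,S_t$. Define
$$\sigma_t=S_t/\omega,\qquad \xi_t=\Lambda\omega X_t,\qquad E_t=\sigma_t+\sigma_{t-1}+\xi_t+\xi_{t-1},$$
with $\sigma_{-1}=\omega|w^0|^2$ and $X_{-1}=\xi_{-1}=0$.

*The oscillation is small.* Let $p$ lie in a cell $I$ of $i$. The last write $e$ of $i$ before $p$ lies in $I$ or the preceding cell. By (A1), it used an iterate $z^s$ from $I$ or one of the two preceding cells. Moreover,
$$|g_i^p|\le\Gamma|d_e|/\omega+|w_i^p-w_i^s| .$$
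Before the first write we have instead $|g_i^p|\le|w_i^0|+o_i(I)$. Squaring and summing gives
$$G_t\lesssim\Gamma^2E_t/\omega. \tag{17}$$
Lemma 4 now yields $\xi_t\lesssim(\varepsilon+\varepsilon^2)E_t$, where $\varepsilon=\omega\lambda\Gamma\Lambda^{3/2}L$. Choose $c_0$ so small that
$$\omega\lambda\le\tfrac12,\qquad 13\,\xi_t\le E_t/16. \tag{18}$$

*Descent.* By (3), (A3) and $\langle\eta^{p+1},d^p\rangle\ge0$,
$$\begin{aligned}
\phi(z^{p+1})-\phi(z^p)&\le\langle w^p+\eta^{p+1},d^p\rangle+\frac\lambda2|d^p|^2\\
&\le-\frac{|d^p|^2}{2\omega}+\omega\sum_{i\in J(p)}|w_i^p-w_i^{s_i(p)}|^2 .
\end{aligned}$$
Each write uses an iterate from its own cell or the preceding one. Therefore, for $tW\le p\le r\le(t+1)W$,
$$\phi(z^r)\le\phi(z^p)-\frac1{2\omega}\sum_{x=p}^{r-1}|d^x|^2+4(\xi_t+\xi_{t-1}). \tag{19}$$

Put $\mathcal V_t=\phi(z^{tW})+\frac18\sigma_{t-1}+8\xi_{t-1}\ge0$. By (18) and (19),
$$\mathcal V_{t+1}-\mathcal V_t\le-\tfrac38\sigma_t-\tfrac18\sigma_{t-1}+12\xi_t-4\xi_{t-1}\le13\xi_t-\tfrac18E_t\le-\tfrac1{16}E_t. \tag{20}$$
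Thus $E_t\le16\mathcal V_t$ and $\mathcal V_t\le\mathcal V_0\le\Phi$. By (19), $\phi(z^p)\le65\mathcal V_t$ throughout window $t$, so (14) applies to every iterate.

*Rate.* Some $p$ in window $t$ satisfies $\gamma(p)^2\le G_t/W$. Since $g^p$ is a subgradient of $f+\sum_ih_i$ at $z^p$,
$$\phi(z^p)\le\gamma(p)\operatorname{dist}_T(z^p,Z^*)\le\gamma(p)\sqrt{2\Theta\phi(z^p)} .$$
Hence $\phi(z^p)\le2\Theta G_t/W$. Together with (17), (19) and (20), this gives
$$\mathcal V_{t+1}\lesssim\Big(1+\frac{\Gamma^2\Theta}{\omega\tau}\Big)E_t\lesssim\Big(1+\frac{\Gamma^2\Theta}{\omega\tau}\Big)(\mathcal V_t-\mathcal V_{t+1}),$$
which proves (15).

Finally, the length of the path in window $t$ is at most $\sqrt{WS_t}\le4\sqrt{W\omega\mathcal V_t}$, and this decreases geometrically. The iterates therefore converge $R$-linearly, and their limit lies in $Z^*$. ∎

The time scale $\Theta/\omega$ is correct when $\Gamma$ and $\Lambda$ are bounded. Let $M$ be definite, let $z^*>0$, and take $z^0=z^*+x$ with a small maximizer $x$ in (16). Then $\Phi\le x^TMx=\|x\|_T^2/\Theta$, and (20) gives $\sum_tS_t\le16\omega\Phi$. By (A2),
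$$\|z^p-z^0\|_T^2\le16\Lambda(p+\tau)\,\omega\,\|x\|_T^2/\Theta .$$
The error is therefore not halved while $p+\tau<\Theta/(64\Lambda\omega)$.

The quadratic form of $f$ was used only to establish (14). The proof applies equally to minimizing $f+\sum_ih_i$ with $f,h_i$ as in Section 3, provided (14) is assumed for that objective. Problem (1) then becomes $0\in B_{i,p}(x-z_i^s)+w_i^s+\partial h_i(x)$. One starts where the objective has a subgradient and uses it in place of $w^0$ in $\Phi$.

## 5. Necessity of the Conditions

In this section each processor owns one unknown, $B_{i,p}=D_i/\omega$, and $0<\omega\le\frac12$. Identity matrices are denoted by $I$, and $\mathbf 1$ is a vector of ones.

The schedules will be periodic. Without the constraints, one period acts linearly on the *state*, which consists of the error and the corrections computed but not yet written. We call this action the *period map*.

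**Lemma 5.** *Suppose that the period map for a semidefinite $M$ has spectral radius greater than one. Then, for some $t\in(0,1)$, the period map for the positive definite matrix $M_t=(1-t)D+tM$ has a bounded real orbit that does not tend to zero.*

*Proof.* For $t=0$, each write multiplies an error component by $1-\omega$, so the spectral radius is less than one. By continuity it equals one for some $t\in(0,1)$. Take the real or imaginary part of the orbit of an eigenvector whose eigenvalue has modulus one. ∎

Take $q=-M_t\mathbf 1$, and scale the orbit so that all error components stay below one in modulus. The constraints are then never active. If no corrections are pending at the start, this is a run of the projected method that fails to converge to the solution $\mathbf 1$. Passing to $M_t$ does not increase $\max\{1,\lambda\}$.

We also use Elsner's bound [9]: each eigenvalue of a $d\times d$ matrix $A$ lies within
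$$(\|A\|_2+\|A'\|_2)^{1-1/d}\,\|A-A'\|_2^{1/d} \tag{21}$$
of an eigenvalue of $A'$.

**Theorem 2.** *For each $0<\omega\le\frac12$ there are a symmetric positive definite LCP, a schedule and a starting vector for which Method 2.1 does not converge to the solution, although:*

*(a) $M$ has at most five nonzero entries per row, $D=\operatorname{diag}M$, $\lambda\le4$ and $\Gamma=1$;*

*(b) (A1) and (A2) hold with $\Lambda=1$ and $\tau_i\in\{1,\tau\}$;*

*(c) $\log\tau\le C/\omega$ and $\log\alpha\le C/\omega$.*

*Hence the minimum in (13) cannot be replaced by $o(\log\tau)$ or by $o(\log\alpha)$.*

*Proof.* The fast processors will reproduce a dense matrix whose triangular part is large, and the slow ones will sample that part.

*The matrix.* Let $N=\lceil e^{C_1/\omega}\rceil$, where $C_1$ is a large absolute constant, and put $\nu=2N$ and $\epsilon=\nu^{-2}$. Let $H$ be the $N\times N$ matrix with $H_{jk}=1/(j-k)$ for $j\ne k$ and zero diagonal. Hilbert's inequality gives $\|H\|_2\le\pi$. Define
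$$P=\frac12I+\frac1{4\pi}\begin{pmatrix}0&H\\H^T&0\end{pmatrix},\qquad R=(P^{-1}-I)^{1/2}.$$
The spectrum of $P$ lies in $[\frac14,\frac34]$, so $\|R\|_2\le\sqrt3$.

The slow unknowns are $v=(x,y)\in\mathbb R^N\times\mathbb R^N$. The fast unknowns are $u=(a_{jk},b_{jk})_{j,k=1}^{\nu}$. With $b_{j0}=0$, let the vector $r$ collect the expressions
$$a_{j+1,k}-a_{jk}\quad(j<\nu),\qquad b_{jk}-b_{j,k-1}-R_{jk}a_{jk}.$$
Let $M$ be the symmetric matrix of the quadratic form
$$|v|^2+\sum_j(v_j-\epsilon b_{j\nu})^2+\epsilon^2|a_1|^2+|r|^2,\qquad a_1=(a_{1k})_k .$$
Each row has at most five nonzero entries. The diagonal entries are at most 5, and equal 2 for the slow unknowns. Each square involves at most three unknowns, so $\lambda\le3$.

The map $u\mapsto(a_1,r)$ is invertible, and its inverse has entries of modulus at most $\sqrt3$. Thus $|u|^2\le12\nu^4|(a_1,r)|^2$. It follows that $M$ is definite and that the eigenvalues of $D_{uu}^{-1}M_{uu}$ lie in $[\nu^{-8}/60,\,3]$.

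Moreover, $(b_{j\nu})_j=Ra_1+Zr$, where every row of $Z$ has squared norm at most $4\nu$. Minimizing over $(\epsilon a_1,r)$ gives the Schur complement
$$\Sigma=I+(P^{-1}+\epsilon^2ZZ^T)^{-1},\qquad \|\Sigma\|_2\le2,\qquad \|\Sigma-I-P\|_2\le4\nu^{-2}. \tag{22}$$

*The schedule.* Fast processors write at every step, without delay. A period has $\nu$ slots of $m$ steps, so $\tau=\nu m$. At the first steps of successive slots, the processors
$$y_1,\dots,y_N,\ x_N,\dots,x_1$$
write in this order. Processor $x_j$ reads at the end of the slot of $y_j$, and $y_j$ reads at the end of the slot of $x_j$. The first writes of the $y_j$ use $z^0$. Condition (b) holds.

*Instability.* First let $m\to\infty$, so that the fast unknowns reach equilibrium in every slot. Split $\Sigma_{xy}=K_1+K_2$, with $K_1$ lower triangular and $K_2$ strictly upper triangular. With $\theta=\omega/2$, the slow errors satisfy
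$$\begin{aligned}
x^{k+1}&=x^k-\theta(\Sigma_{xx}x^k+K_1y^k+K_2y^{k-1}),\\
y^{k+1}&=y^k-\theta(\Sigma_{yy}y^k+K_1^Tx^{k+1}+K_2^Tx^k).
\end{aligned}$$
Put $K(\zeta)=K_1+K_2/\zeta$. There is a nonzero solution $x^k=\zeta^{k-1/2}x$, $y^k=\zeta^ky$ whenever the symmetric matrix
$$\mathcal W(\zeta)=(\zeta-1)I+\theta\begin{pmatrix}\Sigma_{xx}&\sqrt\zeta\,K(\zeta)\\ \sqrt\zeta\,K(\zeta)^T&\Sigma_{yy}\end{pmatrix}$$
is singular. By (22),
$$\frac{\mathbf 1^TK(2)\mathbf 1}N\ge\frac1{8\pi N}\sum_{j=1}^{N-1}\frac{N-j}j-1\ge\frac{\ln N-1}{8\pi}-1 .$$
For large $C_1$, the form of $\mathcal W(2)$ is therefore negative at $(\mathbf 1,-\mathbf 1)$. Since $\mathcal W(\zeta)$ is positive definite for large $\zeta$, it is singular at some $\zeta>2$. This $\zeta$ is an eigenvalue of the limiting period map.

For finite $m$, each slot map has norm at most $\nu^C$ and differs from its limit by at most $\nu^C(1-\omega\nu^{-8}/60)^{m-1}$. There are $\nu$ slots, and the state has dimension at most $3\nu^2$. By (21), the spectral radius exceeds one for $m=\lceil\nu^{C_2}/\omega\rceil$, with an absolute constant $C_2$. This gives (c), and Lemma 5 applies.

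*The starting vector.* The orbit from Lemma 5 prescribes the first corrections of the $y_j$. To produce them, adjoin fast unknowns $\chi_1,\dots,\chi_N$ with diagonal entries 1, and couple $\chi_j$ only to $y_j$, by an entry $\pm\delta$. For small $\delta>0$, the matrix remains definite and satisfies (a).

Choose each sign and each $\chi_j^0\ge0$ so that the first correction of $y_j$ has the prescribed value. Choose the new entries of $q$ so large that every $\chi_j$ is projected to zero at the first step and stays there. The remaining unknowns then follow the nonconvergent orbit, while the solution is $(\mathbf 1,0)$. ∎

**Theorem 3.** *Let $0<\omega\le\frac12$. In each of the following settings there is a symmetric positive definite LCP, with $D=I$ and $\lambda\le5$, and a run of period $\tau\le C\omega^{-4}$ that does not converge to the solution.*

*(a) Unsteady speeds: Method 2.1 satisfies (A1), every processor writes in every period, and $\alpha\le C/\omega$, but no bound on $\Lambda$ is imposed.*

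*(b) Inconsistent reading: $\alpha=3$ and (A2) holds with $\Lambda=1$, but a processor may read different components at different steps after its last write.*

*Proof.* (a) Let $N=\lceil\pi^2/\omega\rceil$ and $v_j=(\cos(j\pi/N),\sin(j\pi/N))^T$. Let $v_j^\perp$ be a unit vector orthogonal to $v_j$. Put
$$V=(v_0,\ N^{-1/2}v_1^\perp,\dots,N^{-1/2}v_N^\perp),\qquad M=V^TV .$$
Then $\lambda\le\operatorname{tr}M=2$. In a period, processor 0 reads, processors $1,\dots,N$ in turn make $m$ undelayed writes each, and processor 0 then writes.

For an error $e$, a write of $j\ge1$ multiplies the $v_j^\perp$-component of $Ve$ by $1-\omega/N$. As $m\to\infty$, the period map on $Ve$ therefore tends to
$$\Pi_N\cdots\Pi_1-\omega\Pi_0,\qquad \Pi_j=v_jv_j^T .$$
This map has the eigenvector $v_0$, with an eigenvalue of modulus $\cos^N(\pi/N)+\omega\ge1+\omega/2$. For finite $m$, the map differs from its limit by at most $N(1-\omega/N)^m$. By (21) with $d=2$, the choice $m=\lceil C\omega^{-3}\rceil$ retains instability. No correction is pending between periods, so Lemma 5 completes the proof.

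(b) Take a slow unknown $x$ and fast unknowns $u_1,u_2$. Put $a=(u_1+u_2)/\sqrt2$, $b=(u_1-u_2)/\sqrt2$ and $\epsilon=\omega/16$. Let $M$ be the matrix of
$$x^2+(x-\epsilon a)^2+(x-b)^2 .$$
Its trace is less than 5. The fast processors write at every step, without delay. The slow processor reads $u_2$ at the first step of a period, and reads $u_1$ and writes at the last step.

The fast equilibrium is $u_{1,2}=(1\pm\epsilon)x/(\sqrt2\,\epsilon)$. As $\tau\to\infty$, the slow error therefore obeys
$$x^{k+1}=(1-\omega+\omega\theta)x^k-\omega\theta\,x^{k-1},\qquad \theta=\frac{(1-\epsilon)^2}{2\epsilon}.$$
The product of the characteristic roots is $\omega\theta>4$, so one root has modulus greater than 2. The period map differs from its limit by at most $C\omega^{-1}(1-\omega\epsilon^2)^{\tau-1}$. By (21), $\tau=\lceil C\omega^{-4}\rceil$ retains instability, and Lemma 5 applies as before. ∎

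## 6. An Overlapping Variant and a Model Problem

Since Theorem 1 allows singular matrices, it also yields an overlapping method. Let index sets $J_1,\dots,J_\alpha$ cover $\{1,\dots,n\}$, and let $R_i$ be the restriction to $J_i$. Write $z=\sum_iR_i^Ty_i$ with $y_i\ge0$.

The shares $y_i$ satisfy a solvable semidefinite LCP with matrix $(R_iMR_j^T)_{i,j}$ and vector $(R_iq)_i$. When Method 2.1 is applied to it, processor $i$ needs only its own share and a copy of $z$, and it adds its correction to the host's vector. Theorem 1 gives linear convergence of $z$. This variant differs from the weighted averaging of overlapping values in [3], which is not covered here.

Finally, consider the obstacle problem for a simply supported plate. Here $M=A^2$, where $A$ is the five-point matrix used in [3], on a grid with $n=\bar n^2$ points and mesh size $h=1/(\bar n+1)$. On fine grids $M$ is not an $H$-matrix. Take $B_{i,p}=I/\omega$, so that $\lambda\le64$ and $\Gamma=1$. Distribute the unknowns arbitrarily, with $n_i$ of them on processor $i$, and let
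$$\bar\tau=\frac1n\sum_in_i\tau_i$$
be the mean cycle length.

The eigenvalues of $A$ satisfy $\mu_{ab}\ge4h^2(a^2+b^2)$, and the squared entries of its normalized sine eigenvectors are at most $4h^2$. Hence
$$(M^{-1})_{kk}\le\frac1{4h^2}\sum_{a,b\ge1}\frac1{(a^2+b^2)^2}\le\frac1{4h^2}.$$
Bounding the largest eigenvalue in (16) by the trace gives $\Theta\le\bar\tau h^{-4}/4$.

For bounded $\Lambda$ and the largest parameter allowed by (13), each further digit of accuracy therefore takes
$$O\big(\bar\tau\,h^{-4}\log^3(2\alpha)\big)$$
time steps. The synchronous version needs order $h^{-4}$ iterations per digit in the worst case, and each iteration waits for the slowest processor, for a total of order $\tau h^{-4}$. Up to the polylogarithmic factor, asynchronous execution thus replaces the longest cycle length by the mean one, without redistributing any work.

The absolute constants have not been optimized. Theorems 1 and 2 determine the order of the safe parameter as a function of $\tau$. As a function of $\alpha$ alone, the gap between $\log\alpha$ and $\log^3\alpha$ remains open.
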